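# A SHORT PROOF OF THE LIMIT THEOREM FOR RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The progress of random search depends on how often a single draw lands near the best score. A limit theorem gives that probability: around a nondegenerate optimum in $d$ dimensions, the score has a power law tail with exponent $d/2$. Standard proofs compare the objective with its Taylor polynomial, and must then control the error on a region that moves with the limit. We compare their *reciprocal square roots* instead. These differ by at most a constant over the entire search space, and a constant shift leaves a power law tail asymptotically unchanged. The resulting proof needs no auxiliary tolerance, no iterated limit, and no convergence theorem for integrals. It recovers the exact leading constant. We also record a positivity condition that the original statement omits but requires, and carry the limit over to scores with normal noise.

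# 1 INTRODUCTION

Random search keeps the best of many independent trials, so its long-run behavior is set by one tail of one distribution. *An Asymptotic Theory of Random Search for Hyperparameters in Deep Learning* (Anonymous, n.d.), which we call the source, identifies that tail with the *quadratic distribution*. This is its main result, Theorem E.2, which reappears as Theorem F.2 of Lourie et al. (2025).

The reason is geometric: the nearly optimal hyperparameters fill out something close to an ellipsoid. The work lies in making "close" precise. Taylor's theorem holds near a *point*, while the limit concerns scores near a *value*. The usual arguments must coordinate the two as both shrink.

A change of scale removes that task (§2). After taking reciprocal square roots, the Taylor error becomes bounded, and everything far from the optimum becomes bounded too. One constant then covers both. We compare this argument with the standard ones in §3. The complete proof is in §A.1, and it uses none of the source's results.

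---

**The Limit Theorem from One Inequality**

Put the minimum at $g(0)=0$, and let $\|x\|^2$ be the second-order Taylor polynomial there.

**The reciprocals are close.** For some constant $K$ and all $x\neq0$ in the search space:

$$\left|\frac1{\sqrt{g(x)}}-\frac1{\|x\|}\right|\le K$$

**The tail ignores the difference.** The tail of $1/\|X\|$ is asymptotic to $\omega s^{-d}$, and $(s\pm K)^{-d}\sim s^{-d}$.

---

# 2 A RECIPROCAL VIEW OF RANDOM SEARCH

This section fixes notation and explains the idea, first without noise and then with it. We minimize throughout. To maximize, negate the score.

## 2.1 FORMALIZING THE PROBLEM

A trial draws hyperparameters $X$ with density $\mu$ from a compact search space $\mathbb X\subset\mathbb R^d$. It receives the score $g(X)$, whose CDF we call $F$. The best score is $y_*=g(x_*)$, and $H$ is the Hessian of $g$ at $x_*$.

The source's *convex quadratic distribution*, $\mathcal Q_{\min}(\alpha,\beta,\gamma)$, has the CDF:

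$$Q(y)=\left(\frac{y-\alpha}{\beta-\alpha}\right)^{\gamma/2},\qquad \alpha\le y\le\beta \tag{1}$$

with $Q=0$ below $\alpha$ and $Q=1$ above $\beta$. The theorem asserts that $F(y)/Q(y)\to1$ as $y\downarrow y_*$, for a suitable choice of parameters.

## 2.2 THE DETERMINISTIC CASE

On what scale is the Taylor error easiest to handle? Take $x_*=0$ and $y_*=0$, and measure length by $\|x\|=(\tfrac12x^THx)^{1/2}$. The *relative* error in $g(x)\approx\|x\|^2$ has order $\|x\|$, and it keeps that order under any fixed power. The power $-1/2$ makes the main term $1/\|x\|$, so the *absolute* error has order one.

On this scale, good scores are large: $g(x)\le s^{-2}$ means $1/\sqrt{g(x)}\ge s$. Replacing $g$ by its Taylor polynomial moves the threshold $s$ by at most a constant, which becomes negligible as $s$ grows.

For example, draw $X$ uniformly from $[-\tfrac12,\tfrac12]$ and let $g(x)=x^2/(1+x)^2$. Then:

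$$\frac1{\sqrt{g(x)}}=\frac1{|x|}+\operatorname{sign}(x)$$

For $s\ge3$, the set where $g\le s^{-2}$ is the interval from $-1/(s+1)$ to $1/(s-1)$. Its length is asymptotic to $2/s$, so $F(y)\sim2\sqrt y$.

## 2.3 THE STOCHASTIC CASE

The source models the effect of random seeds by adding independent normal noise with standard deviation $\sigma$. Adding the same noise to a quadratic random variable gives the *noisy quadratic distribution*. The source argues informally that the two tails agree when $\sigma$ is small.

Adding noise averages $F$ and $Q$ against the same normal density. Both vanish below $y_*$, so only their behavior just above $y_*$ matters when that density falls steeply there. This happens for small $\sigma$, and it also happens far enough into the tail for any $\sigma$. Proposition A.3 proves both versions. The main theorem does not depend on it.

# 3 TESTING THE PROOF

## 3.1 ASSESSING SIMPLICITY

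What does the reciprocal save? Our proof uses four basic facts: Taylor's theorem, boundedness of continuous functions on compact sets, continuity of $\mu$, and the scaling of volume. The standard routes use these facts or their equivalents, and each needs something further.

| Route | What it needs beyond the basic facts |
|---|---|
| Additive bounds, $\lVert x\rVert^2\pm\epsilon$ (the source) | An inverse continuity proposition, then a quantitative estimate of how fast the neighborhood shrinks, so that $\epsilon/(y-y_*)\to0$ |
| Relative bounds, $(1\pm\epsilon)\lVert x\rVert^2$ | A neighborhood for each $\epsilon$, a score threshold for each neighborhood, upper and lower limits in $y$, then a second limit in $\epsilon$ |
| Rescaling $x$ by $\sqrt{y-y_*}$ | A quadratic growth bound for domination, convergence of indicators off the ellipsoid's boundary, that this boundary is null, and dominated convergence |
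| Exact quadratic coordinates | The Morse lemma and a nonlinear change of variables |
| Laplace transform | Laplace's method and Karamata's Tauberian theorem |
| **Reciprocals (§A.1)** | **The expansion $(1+u)^{-1/2}=1+O(u)$ and the limit $s/(s\pm K)\to1$** |

The second and third routes are the simplest earlier ones we know. Both must show that good scores confine $x$ to where the Taylor approximation is valid, and then remove the approximation error in a separate limiting argument. Our comparison holds on the whole search space, and its constant is chosen once. It yields an inequality for $F$ (Equation 5) whose two sides already have the same limit after normalization.

## 3.2 TESTING THE ASSUMPTIONS

**Positive density.** The source's proof divides by $\mu(x_*)$, though its statement does not require $\mu(x_*)>0$. That condition cannot simply be dropped. On $[-1,1]$, take $g(x)=x^2$ and the continuous density proportional to $e^{-1/x^2}$. Then $F(y)=O(e^{-1/y})$ vanishes faster than every power of $y$, so no quadratic distribution matches it. Theorem A.2 therefore computes the limit under exactly the source's stated hypotheses, and gives $F/Q\to1$ whenever $\mu(x_*)>0$.

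**Three derivatives.** The source assumes $g$ is thrice continuously differentiable, and our shortcut makes full use of the resulting cubic remainder. For $g(x)=x^2+|x|^{5/2}$, which has only two derivatives at $0$, the difference of reciprocals is unbounded. Such functions lie outside the theorem, although the second and third routes above can handle them.

# 4 RELATED WORK

The power law tail of random search is classical. It underlies de Haan's (1981) estimation of a function's minimum from order statistics, the limit laws of Dorea (1986), and the methods presented by Zhigljavsky & Žilinskas (2008). Chia & Glynn (2013) study limit laws under noisy evaluations. More recently, Kontoyiannis & Meyn (2026, §2.5) use the exponent $d/2$ to quantify the cost of dimension, and Zhou & Spall (2026) assume a power law tail to analyze noisy search.

The closest work is the source and its later version (Lourie et al., 2025). We take from them the statement, the distributions, and the plan of trapping the good hyperparameters between two ellipsoids. The other routes in §3.1 are standard techniques of asymptotic analysis, and our comparison there is with these techniques rather than with each published account.

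Our two devices also have precedents. In complex dynamics, the substitution $w=1/z$ turns a map $z+O(z^2)$ into $w+O(1)$ near a parabolic fixed point (Milnor, 2006, §10). In probability, insensitivity to constant shifts is the defining property of long-tailed distributions (Foss et al., 2013). Our contribution is to combine them in a proof of this theorem, which we have not seen done before. For fixed $\sigma$, the noisy limit in Proposition A.3 also follows from Sarantsev (2011, Theorem 1). We prove it directly.

# 5 CONCLUSION

We proved the limit theorem for random search from a single global bound. Measured by reciprocal square roots, the objective stays within a constant of its Taylor polynomial. The quadratic distribution appears because a power law tail is insensitive to that constant.

# REFERENCES

Anonymous. An asymptotic theory of random search for hyperparameters in deep learning. Manuscript, n.d.

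Y. L. Chia and P. W. Glynn. Limit theorems for simulation-based optimization via random search. *ACM Transactions on Modeling and Computer Simulation*, 23(3), Article 16, 2013.

L. de Haan. Estimation of the minimum of a function using order statistics. *Journal of the American Statistical Association*, 76:467–469, 1981.

C. C. Y. Dorea. Limiting distribution for random optimization methods. *SIAM Journal on Control and Optimization*, 24(1):76–82, 1986.

S. Foss, D. Korshunov, and S. Zachary. *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, 2nd edition, 2013.

I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: Exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.

N. Lourie, H. He, and K. Cho. Hyperparameter loss surfaces are simple near their optima. In *Conference on Language Modeling*, 2025. arXiv:2510.02721.

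J. Milnor. *Dynamics in One Complex Variable*. Princeton University Press, 3rd edition, 2006.

A. Sarantsev. Tail asymptotic of sum and product of random variables with applications in the theory of extremes of conditionally Gaussian processes. arXiv:1107.3869, 2011.

A. Zhigljavsky and A. Žilinskas. *Stochastic Global Optimization*. Springer, 2008.

Z. Zhou and J. C. Spall. Blind random search with noisy measurements: Almost sure convergence and convergence rates. arXiv:2610.33302, 2026.

# A PROOFS & THEOREMS

We work under the hypotheses of the source's Theorem E.2:

- $\mathbb X\subset\mathbb R^d$ is compact, and $g:\mathbb X\to\mathbb R$ is thrice continuously differentiable.
- $g$ attains its minimum $y_*$ only at $x_*$, an interior point where the Hessian $H$ has full rank.
- $X$ has a continuous density $\mu$ on $\mathbb X$, and $F$ is the CDF of $g(X)$.

Translate so that $x_*=0$ and $y_*=0$. At an interior minimum, the gradient vanishes and $H$ is positive semidefinite. Having full rank, $H$ is positive definite, so $\|x\|:=(\tfrac12x^THx)^{1/2}$ is a norm.

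## A.1 THE DETERMINISTIC CASE

We start with the global bound.

**Proposition A.1.** *There is a constant $K$ such that, for all $x\in\mathbb X\setminus\{0\}$:*

$$\left|\frac1{\sqrt{g(x)}}-\frac1{\|x\|}\right|\le K \tag{2}$$

*Proof.* By Taylor's theorem, $g(x)=\|x\|^2+O(\|x\|^3)$ as $x\to0$. Hence:

$$\frac1{\sqrt{g(x)}}=\frac{\big(1+O(\|x\|)\big)^{-1/2}}{\|x\|}=\frac1{\|x\|}+O(1)$$

So the difference is bounded on some punctured open ball about $0$. The part of $\mathbb X$ outside that ball is compact and $g>0$ on it, so there the difference is continuous and again bounded. $\square$

**Theorem A.2.** *Let $\omega=\mu(0)\operatorname{vol}\{x\in\mathbb R^d:\|x\|\le1\}$. Then:*

$$\lim_{y\downarrow0}\frac{F(y)}{y^{d/2}}=\omega \tag{3}$$

*In particular, if $\mu(0)>0$ and $Q$ is the CDF of $\mathcal Q_{\min}(0,\omega^{-2/d},d)$, then $F(y)/Q(y)\to1$ as $y\downarrow0$.*

*Proof.* The ball $\{\|x\|\le r\}$ has $r^d$ times the volume of the unit ball. By continuity, the average of $\mu$ over it tends to $\mu(0)$ as $r\downarrow0$. Thus:

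$$r^{-d}\,\mathbb P(\|X\|\le r)\to\omega \tag{4}$$

Let $s>K$. By Equation 2, $1/\|x\|\ge s+K$ implies $1/\sqrt{g(x)}\ge s$, which implies $1/\|x\|\ge s-K$. Since $X\ne0$ almost surely:

$$\mathbb P\left(\|X\|\le\frac1{s+K}\right)\le F(s^{-2})\le\mathbb P\left(\|X\|\le\frac1{s-K}\right) \tag{5}$$

Multiply by $s^d$ and let $s\to\infty$. Both outer terms tend to $\omega$, by Equation 4 and $s/(s\pm K)\to1$. With $y=s^{-2}$, this is Equation 3. The last claim follows because $Q(y)=\omega y^{d/2}$ for $0\le y\le\omega^{-2/d}$. $\square$

This completes the proof of the main theorem. Undoing the translation, the limiting distribution is $\mathcal Q_{\min}(y_*,\,y_*+\omega^{-2/d},\,d)$, the same one the source obtains.

The variants that the source mentions follow in the same way. Suppose there are finitely many global minimizers $x_j$, each interior with a full-rank Hessian and associated norm $\|\cdot\|_j$. In Proposition A.1, replace $1/\|x\|$ by $\max_j 1/\|x-x_j\|_j$, which equals its $j$th term near $x_j$. For large $s$, the outer events in Equation 5 become disjoint unions of balls, so the constants $\omega_j$ add. Suppose instead that $g(x)=h(Px)$, where $P$ projects orthogonally onto the range of a rank-deficient Hessian. Whenever $h$ and $PX$ satisfy the hypotheses on that subspace, the theorem applies to them and gives $\gamma=\operatorname{rank}H$.

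Equation 5 also gives a rate. If $\mu$ is positive and Lipschitz near $0$, then the error in Equation 4 is $O(r)$, and so $F(y)/Q(y)=1+O(\sqrt y)$.

## A.2 THE STOCHASTIC CASE

Assume $\mu(0)>0$ and take $Q$ from Theorem A.2. Let $E$ be normal with mean $0$ and standard deviation $\sigma>0$, independent of $X$. Write $F_\sigma$ for the CDF of $g(X)+E$, and $Q_\sigma$ for the CDF of the corresponding noisy quadratic distribution.

**Proposition A.3.** *We have $F_\sigma(y)/Q_\sigma(y)\to1$ in each of two limits: (i) $y\to-\infty$ with $\sigma$ fixed, and (ii) $y\to0$ and $\sigma\to0$, at any relative rate.*

*Proof.* Put $W=y-E$. By independence, $F_\sigma(y)=\mathbb E[F(W)]$ and $Q_\sigma(y)=\mathbb E[Q(W)]$.

Fix $\epsilon>0$. Both $F$ and $Q$ vanish on $(-\infty,0]$, so Theorem A.2 gives a $\delta>0$, independent of $y$ and $\sigma$, with $|F-Q|\le\epsilon Q$ on $(-\infty,2\delta]$. Since $|F-Q|\le1$ everywhere and $Q$ is nondecreasing:

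$$|F_\sigma(y)-Q_\sigma(y)|\le\epsilon\,Q_\sigma(y)+\mathbb P(W>2\delta),\qquad Q_\sigma(y)\ge Q(\delta)\,\mathbb P(W>\delta)>0 \tag{6}$$

For $w\ge\delta$, the density $p$ of $W$ satisfies:

$$p(w+\delta)=p(w)\exp\left(-\frac{2\delta(w-y)+\delta^2}{2\sigma^2}\right)\le p(w)\,e^{-\delta(\delta-y)/\sigma^2}$$

Integrating over $w>\delta$ gives $\mathbb P(W>2\delta)\le e^{-\delta(\delta-y)/\sigma^2}\,\mathbb P(W>\delta)$. Together with Equation 6, this yields:

$$\left|\frac{F_\sigma(y)}{Q_\sigma(y)}-1\right|\le\epsilon+\frac{e^{-\delta(\delta-y)/\sigma^2}}{Q(\delta)}$$

The last term tends to $0$ in both limits, and $\epsilon$ was arbitrary. $\square$
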